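# On Multi-Cascade Influence Maximization in Planar Networks: Percolation, Hardness and a Treewidth Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-cascade influence maximization problem of Tong, Wang and Dong, a new cascade competes with existing ones, and an activation function at each node settles simultaneous arrivals. We ask on which networks their data-dependent guarantee can be improved to a constant ratio when every node may be seeded. Our main result is a lower bound. For an absolute constant $\beta>0$, there is no polynomial-time $n^{\beta}$-approximation on planar directed acyclic networks unless P = NP. This holds with two existing cascades and a total order of the cascades at each node. The reduction computes with wires made of near-critical oriented percolation, which carry a signal reliably although almost any single seed placed in them dies out.

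For arbitrary deterministic polynomial-time activation functions, we also give randomized algorithms. They achieve a constant ratio on networks of bounded treewidth. On networks excluding a fixed topological minor, they achieve ratio $O(\sqrt n)$, and a constant ratio if all propagation probabilities equal 1. Consequently, assuming NP ≠ RP, a minor-closed class admits a constant ratio if and only if its treewidth is bounded.

## I. Introduction

Influence maximization asks for $k$ seed nodes from which a cascade spreads as widely as possible [2]. Tong, Wang and Dong [1] introduced the Independent Multi-Cascade (**IMC**) model, in which the new cascade has competitors, and called the resulting maximization problem **Max-MIM**. They proved that it has no $n^{1/\mathrm{poly}\log\log n}$-approximation under the Exponential Time Hypothesis. They also designed the Reverse Sandwich (**RS**) algorithm, whose ratio depends on the data.

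Their hard instances are non-planar and restrict the seeds to a candidate set, whereas their default setting allows every node as a seed. This difference matters, because a seed that arrives strictly first wins under every activation function. If a reduction passes a hard computation through a few nodes, the optimizer can simply seed those nodes. The usual remedy is to make many copies of the computation, each reading all the inputs, but this creates a $K_{3,3}$ minor. One may therefore hope for a constant ratio on planar networks. We show that this hope is correct for deterministic propagation and false in general.

**Hardness Analysis.** Max-MIM is NP-hard to approximate within $n^{\beta}$ on planar acyclic networks with every node a candidate (Theorem 1). Compared with [1], the factor is polynomial, the assumption is P ≠ NP, and the activation functions are total orders. We remove the bottlenecks by replacing each wire with a wide strip of the oriented lattice, with propagation probability just above the critical value. A cascade that fills a strip crosses it with high probability, while a single seed crosses it with polynomially small probability.

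**Algorithm Design.** We then show that the hardness needs both large treewidth and random edges (Theorem 2). Without them, the influence that depends on ties among many seeds is at most a constant times what a greedy seed set wins outright. The rest of the influence depends on a constant number of seeds at a time. Assuming NP ≠ RP, the best randomized polynomial-time ratios are as follows.

| Class of networks | All $p_e=1$ | Arbitrary $p_e$ |
|---|---|---|
| Bounded treewidth | $O(1)$ | $O(1)$ |
| Planar, or any proper minor-closed class of unbounded treewidth | $O(1)$ | between $n^{\beta}$ and $O(\sqrt n)$ |

The constant $\beta$ comes from percolation estimates and is not explicit. We do not determine the optimal exponent.

**Roadmap.** Sec. II reviews earlier work, and Sec. III fixes the model. Sec. IV gives the lower bound and Sec. V the algorithms. Sec. VI discusses them, and Sec. VII concludes. The longer proofs are in the appendix.

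## II. Related Work

**Multi-cascade Diffusion.** Several special tie-breaking rules give submodular objectives, and hence a $(1-1/e-\epsilon)$ guarantee [4], [5], [6]. For general activation functions, [1] combines reverse sampling [14] with the sandwich strategy of Lu *et al.* [3]. We reuse the samples and the submodular lower bound of [1].

**Hardness and Network Structure.** Polynomial inapproximability is known for non-submodular threshold models [2], [8] and for a competitive threshold model [7]. In those models, a node can resist a lone active neighbor until reinforcement arrives. In the IMC model, an activation function acts only on ties. For a single cascade, acyclic networks and arborescences are studied by Liu and Tao [9]. We know of no earlier result on Max-MIM for planar or bounded-treewidth networks with general activation functions.

**Techniques.** Our percolation estimates rest on Duminil-Copin, Tassion and Teixeira [10] and on Durrett [11], where the gluing of crossings is also standard. Carrying a signal on a bundle of unreliable lines goes back to von Neumann [12]. The crossover made of exclusive-or gates is classical [13]. On the algorithmic side, we use the lowest-common-ancestor closure of a tree decomposition [15]. Lemma 5(b) is similar in spirit to packing and covering results for balls in minor-free graphs [16].

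## III. Preliminaries

### A. Diffusion Model

The network is a directed graph $G=(V,E)$ with $n$ nodes and a probability $p_e\in(0,1]$ on each edge. Planarity, treewidth, minors and connectivity refer to the underlying undirected graph. In a *realization* $\omega$, each edge is *live* independently with probability $p_e$. Let $d_\omega$ denote directed distance along live edges.

The existing cascades have known seed sets, whose union is $\tau$. The new cascade $c_{new}$ has seed set $S$. All seeds are activated at time 0. An inactive node is activated at time $t$ if it has a live edge from a node activated at time $t-1$. An activated node adopts one cascade permanently.

**Definition 1 (Activation Function [1]).** When $v$ is activated, the function $F_v$ receives the in-neighbors that activate it, together with their cascades, and selects one of these cascades. If $v$ is a seed, $F_v$ selects one of the cascades that seed it. The function is *total-order-based* if it selects the highest cascade in a fixed order, which may depend on $v$.

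Throughout, activation functions are deterministic and can be evaluated in polynomial time.

### B. Problem Formulation

**Problem 1 (Max-MIM).** Given $1\le k\le n$, find $S\subseteq V$ with $|S|=k$ that maximizes $f(S)$, the expected number of $c_{new}$-active nodes.

Let $\mathrm{OPT}$ be the maximum. An *$\alpha$-approximation* is an algorithm whose output satisfies $\mathbb E f(S)\ge \mathrm{OPT}/\alpha$.

A *sample* is a pair $R=(\omega,v)$ of a realization and a node. Let $g(S,R)\in\{0,1\}$ indicate that $v$ becomes $c_{new}$-active in $\omega$. For a random realization and a uniform node, $f(S)=n\,\mathbb E g(S,R)$. Put $\delta_R=d_\omega(\tau,v)$ and
$$L_R=\{u: d_\omega(u,v)<\delta_R\},\qquad U_R=\{u: d_\omega(u,v)\le\delta_R,\ d_\omega(u,v)<\infty\}.$$
These are the lower and upper sets of [1]. If $L_R$ is empty, then $U_R=\{v\}$. Otherwise $L_R$ is connected, and every node of $U_R\setminus L_R$ has an out-neighbor in it.

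**Lemma 1 ([1]).** *If $S\cap L_R\neq\emptyset$, then $g(S,R)=1$. In all cases $g(S,R)=g(S\cap U_R,R)$.*

*Proof.* In the first case, $v$ is activated before any existing cascade can reach it. Suppose instead that $S\cap L_R=\emptyset$. If $\delta_R=\infty$, both values are 0. Otherwise, a node at distance $\delta_R-t$ from $v$ cannot be activated before time $t$. At time $t$, it can be activated only from nodes at distance $\delta_R-t+1$. By induction, its state at time $t$ depends only on $S\cap U_R$. Take $t=\delta_R$. ∎

## IV. Hardness Analysis

The reduction needs a medium that carries cascades, and a way to compute with them in the plane.

### A. Near-Critical Percolation

The *oriented lattice* has nodes $(x,t)\in\mathbb Z^2$ with $x+t$ even, and edges from $(x,t)$ to $(x\pm1,t+1)$. We call $x$ the column and $t$ the row. Each edge is live independently with probability $p$. Let $p_c\in(0,1)$ be the critical probability. We use the following notation.

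- $\theta_p(t)$ is the probability that a live path with $t$ edges starts at the origin.
- $\mathrm{Ver}_p(w,t)$ is the probability that the box $[0,w]\times[0,t]$ contains a live path from bottom to top.
- $\mathrm{Hor}_p(w,t)$ is the probability that this box contains a live path from left to right. For even $w$, a right-to-left crossing has the same probability.
- $r_t$ is the largest column in row $t$ that is reachable from $(-\infty,0]\times\{0\}$.

**Lemma 2 ([10], [11]).**

*(a) There is $\varepsilon\in(0,1)$ such that, for all large $t$, we have $\theta_{p_c}(t)\le t^{-\varepsilon}$, and $\mathrm{Ver}_{p_c}(w,3t)\ge\varepsilon$ whenever $w\ge t^{1-\varepsilon}$.*

*(b) If $p>p_c$, then $\mathbb E_p r_t\ge(p-p_c)t$ for all $t\ge1$.*

Part (a) combines Theorems 1.1–1.3 and Proposition 4.1(iii) of [10]. Part (b) follows from the properties of the edge speed $\alpha(p)=\inf_t\mathbb E_p r_t/t$ in [11]: for $p>p'>p_c$, we have $\alpha(p')\ge0$ and $\alpha(p)-\alpha(p')\ge2(p-p')$.

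The next lemma makes single seeds die and boxes cross at the same value of $p$.

**Lemma 3.** *For every large integer $J$, one can compute in time $J^{O(1)}$ even positive integers $\nu,w,T\le J^{O(1)}$ such that some $p\in\{1/\nu,2/\nu,\dots,1\}$ satisfies*
$$\theta_p(T)\le 1/J,\qquad \mathrm{Ver}_p(w,2T)\ge1-1/J,\qquad \mathrm{Hor}_p(3w,T)\ge1-1/J.$$

*Proof.* See Appendix A. ∎

### B. Computing with Three Cascades

Write $0$ and $1$ for the two existing cascades, and $\star$ for $c_{new}$.

**Definition 2 (Tape Program).** A tape program acts on a row of initially blank cells. It has inputs $y_0,\dots,y_N\in\{0,\star\}$ and is a fixed sequence of instructions of four kinds:

- *idle*;
- *erase* a cell;
- *write* $0$, $1$ or an input into a cell;
- *merge* two adjacent cells under an order of $\{0,1,\star\}$, so that both receive the higher of their contents, with blank ranked lowest.

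Each input is written exactly once.

**Lemma 4.** *There is a polynomial $\kappa$ with the following property. Given a 3-CNF formula $\varphi$ in $N$ variables and an integer $K\ge\kappa(|\varphi|)$, one can construct in time $K^{O(1)}$ a tape program with $K$ cells and at most $2K$ instructions, the last of which is idle. At the end, all cells hold the same non-blank symbol. This symbol is $\star$ if and only if $y_0=\star$ and the assignment $x_i=[y_i=\star]$ satisfies $\varphi$.*

*Proof.* See Appendix B. ∎

### C. Hardness of Max-MIM

We realize each cell by a strip of the lattice. A merge removes the wall between two strips for a while, which lets the higher cascade take over both.

**Theorem 1.** *There is an absolute constant $\beta>0$ such that Max-MIM has no deterministic polynomial-time $n^\beta$-approximation unless P = NP, and no randomized one unless NP = RP. This holds on planar directed acyclic networks in which every node is a candidate, there are two existing cascades, all activation functions are total-order-based, and each instance uses at most one edge probability other than 1.*

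*Proof.* See Appendix C. ∎

## V. Algorithmic Framework

Let $\Psi$ be a finite multiset of samples. Define
$$W(S)=\sum_{R\in\Psi}g(S,R),\qquad \underline W(S)=|\{R\in\Psi:S\cap L_R\ne\emptyset\}|.$$
By Lemma 1, $\underline W\le W$. Let $Z$ be the $k$-set chosen by the greedy algorithm for the coverage function $\underline W$.

### A. Sparsity of Ties

**Definition 3 (Fork).** A *fork* is a sample $R\in\Psi$ together with a pair of distinct nodes of $U_R\setminus L_R$. Let $X\subseteq V$ and let $q\ge1$ be an integer. A family of forks on distinct members of $\Psi$ is *$(X,q)$-light* if:

1. every fork has its pair inside $X$ and satisfies $L_R\cap X=\emptyset$;
2. every node lies in $L_R$ for at most $q$ forks;
3. every pair is used by at most $q$ forks.

For a positive integer $\rho$, we call $\Psi$ *$\rho$-sparse* if every $(X,q)$-light family has at most $\rho q|X|$ forks.

**Lemma 5.** *(a) If $G$ has treewidth at most $t$, then every $\Psi$ is $(4t+3)$-sparse.*

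*(b) Let $d$ be a positive integer such that every simple graph $H$ with a subdivision in $G$ has at most $d|V(H)|$ edges. Then $\Psi$ is $3d$-sparse if all $p_e=1$, or if $\delta_R\le1$ for all $R\in\Psi$.*

*Proof.* See Appendix D. ∎

Put $r=2\rho+1$ and $\Delta=(r+2)\,\underline W(Z)$. Apart from $\Delta$ exceptions, sparsity forces a seed set to meet the sets $U_R$ in a few small patterns.

**Lemma 6.** *Let $\Psi$ be $\rho$-sparse and let $|S|\le2k$. There is a family of at most $2^{r-1}|S|$ subsets of $S$, each of size at most $r$, such that $S\cap U_R$ is empty or belongs to the family for all but at most $\Delta$ samples $R$.*

*Proof.* See Appendix E. ∎

### B. Maximizing the Estimator

Say that a set $P$ *covers* $R$ if $g(P,R)=1$. Since $g$ need not be monotone, a superset of $P$ may lose $R$. Step 3 below deals with this by subsampling.

**Algorithm 1.** *Input:* $\Psi$, $k$ and $\rho$.

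1. If $k<2r$, enumerate all $k$-sets and return one that maximizes $W$.
2. If $2k>n$, let $A$ consist of the $k$ nodes $v$ for which $\{v\}$ covers the most samples with $L_R=\emptyset$.
3. Otherwise, greedily choose $\lfloor k/r\rfloor$ sets of size at most $r$ to maximize the number of samples covered by at least one of them. Extend their union to a set $B$ of exactly $2k$ nodes. Let $A$ be a uniformly random $k$-subset of $B$.
4. Return whichever of $Z$ and $A$ has the larger value of $W$.

**Lemma 7.** *If $\Psi$ is $\rho$-sparse, then Algorithm 1 returns a $k$-set whose expected value is at least $2^{-O(\rho)}\max_{|S|=k}W(S)$. It runs in time $n^{O(\rho)}$ times a polynomial in the input size.*

*Proof.* See Appendix F. ∎

### C. Approximation Guarantees

**Theorem 2.** *Fix $t,h\ge1$. With every node a candidate and arbitrary deterministic polynomial-time activation functions, Max-MIM has randomized polynomial-time approximations with the following ratios:*

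*(a) $2^{O(t)}$, if $G$ has treewidth at most $t$;*

*(b) $2^{O(h^2)}$, if $G$ contains no subdivision of $K_h$ and all $p_e=1$;*

*(c) $2^{O(h^2)}\sqrt n$, if $G$ contains no subdivision of $K_h$.*

*Proof.* See Appendix G. ∎

**Corollary 1.** *Assume NP ≠ RP. In the setting of Theorem 2, Max-MIM has a randomized polynomial-time constant-factor approximation on a minor-closed class if and only if the class has bounded treewidth.*

*Proof.* A minor-closed class that omits a planar graph has bounded treewidth [19]. Hence a class of unbounded treewidth contains all planar graphs, and Theorem 1 applies. The converse is Theorem 2(a). ∎

## VI. Further Discussions

### A. The Reverse Sandwich Algorithm

RS does not achieve the ratios of Theorem 2, even on forests. Take two disjoint out-stars with $2b$ and $b$ leaves, all $p_e=1$, and $k=1$. Both centers are seeds of an existing cascade, and only the smaller star's center prefers $c_{new}$. The upper bound of [1] is maximized by the larger star's center, which wins nothing. The lower bound is maximized by a leaf, which wins one node. The optimum is $b+1$.

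### B. The Role of Random Edges

Lemma 5(b) shows where planar networks become hard. Within one realization, two shortest paths that meet can exchange their beginnings, so a node next to a seed hits both. Paths from different realizations can cross without having any such node in common. In Theorem 1, the paths that carry the computation are spread so widely that no small fixed set of non-hub nodes is likely to hit them.

## VII. Conclusion

Unless P = NP, the data-dependent guarantee of [1] cannot be replaced by a ratio $n^{o(1)}$, even on planar acyclic networks with three cascades and total orders. Within proper minor-closed classes, a constant ratio returns when the treewidth is bounded or the propagation is deterministic.

**Future Work.** The optimal exponent on planar networks lies between $\beta$ and $1/2$ and remains unknown. Our reduction uses two existing cascades and one-way edges. It leaves open the planar problem with one existing cascade or with symmetric edges.

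## Appendix: Proofs

### A. Proof of Lemma 3

Decrease $\varepsilon$ in Lemma 2 so that $a=1/\varepsilon$ is an integer. Set
$$m=(2J)^a,\qquad \nu=8Jm^2,\qquad w=(72aJ^2\nu^2)^a,\qquad T=12J\nu^2w.$$
Let $p$ be a multiple of $1/\nu$ in $[p_c+1/\nu,\ p_c+2/\nu]$. For large $J$ we have $p<1$.

*Survival.* The paths of length $m$ from the origin use at most $2m^2$ edges in total. Coupling $p$ with $p_c$ gives
$$\theta_p(T)\le\theta_p(m)\le m^{-\varepsilon}+4m^2/\nu=1/J.$$

*Vertical crossings.* Choose an even $w'$ with $T^{1-\varepsilon}\le w'\le3T^{1-\varepsilon}$. Then $w/w'\ge w^{\varepsilon}/(36J\nu^2)=2aJ$. So $[0,w]\times[0,2T]$ contains $aJ$ edge-disjoint boxes of width $w'$ and full height. By Lemma 2(a) and monotonicity, each is crossed vertically with probability at least $\varepsilon$. They all fail with probability at most $e^{-J}\le 1/J$.

*Horizontal crossings.* Let $t=6w\nu$. Lemma 2(b) gives $\mathbb E_p r_t\ge6w$, and $r_t\le t$ always holds. Hence $\Pr[r_t\ge3w]\ge3w/t=1/(2\nu)$. A path witnessing this event contains a left-to-right crossing of $[0,3w]\times[0,t]$. The box $[0,3w]\times[0,T]$ is a stack of $2J\nu$ edge-disjoint boxes of this shape. They all fail with probability at most $e^{-J}\le1/J$. ∎

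### B. Proof of Lemma 4

Keep a word over $\{0,1,\star\}$ in an initial segment of the tape. A merge followed by an erase moves a letter into an adjacent blank cell. Each of the following operations therefore takes a number of instructions linear in the length of the word:

- delete or duplicate a letter;
- insert $0$, $1$ or an input;
- replace two adjacent letters by their maximum under any order.

*Recoloring.* Suppose that a letter lies in $\{\sigma_1,\sigma_2\}$, and let $\sigma_3$ be the third symbol. Taking its maximum with an adjacent $\sigma_3$, under the order $\sigma_1>\sigma_3>\sigma_2$, fixes $\sigma_1$ and replaces $\sigma_2$ by $\sigma_3$. Denote this step by $[\sigma_2\to\sigma_3]$. It is always available for $\sigma_3\in\{0,1\}$. For $\sigma_3=\star$, it is available next to a known $\star$, which we duplicate first.

*Inputs.* Insert $y_1,\dots,y_N$ and apply $[\star\to1]$ to each. This gives the bits $x_1,\dots,x_N$. Then insert $y_0$, which we call the *head*. If $y_0=0$, no $\star$ is present now or later, as required. From here on, assume that $y_0=\star$.

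*Negation.* A bit next to the head is negated by $[1\to\star]$, then $[0\to1]$, then $[\star\to0]$.

*Moving the head.* Let $x$ be a bit next to the head, and let $z=\neg x$. Let $\hat x$ and $\hat z$ denote these bits with $1$ replaced by $\star$. The operations above give
$$\star x\ \to\ \star\hat x\hat x\ \to\ \star x\hat x\ \to\ \star z\hat x\ \to\ \star\hat z\hat z\hat x\ \to\ \star\hat z\star\ \to\ \star z\star\ \to\ \star x\star\ \to\ x\star.$$
The fifth arrow takes the maximum of $\hat z$ and $\hat x$ with $\star$ ranked highest. One of these two letters is $\star$, so the result is $\star$. The mirror image moves the head in the other direction. Thus any bit can be negated, after which the head returns to an end of the word.

*Evaluation.* AND and OR of adjacent bits are maxima. To compute the exclusive-or of adjacent bits $x,x'$, form the word $x\,z\,z\,x'$ with $z=\neg(x\wedge x')$, and then compute $(x\wedge z)\vee(z\wedge x')$. To swap $x$ and $x'$, form $x\,e\,e\,x'$ with $e=x\oplus x'$, and take the exclusive-or of each half.

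Duplications and swaps bring copies of any two bits together. So $\varphi(x)$ can be computed with polynomially many cells and instructions. Apply $[1\to\star]$ to the result and delete all other letters. Let $\kappa$ bound the resources used so far. Finish with $K-1$ merges that spread the remaining letter over the tape, followed by one idle instruction. ∎

### C. Proof of Theorem 1

Let $\varphi$ be a 3-CNF formula in $N$ variables, and set $k=N+1$. Take a sufficiently large $K$, polynomial in $|\varphi|$, with $K\ge\max\{\kappa(|\varphi|),(k+2)^2\}$. Take the program of Lemma 4, with $M\le2K$ instructions. Apply Lemma 3 with $J=6K^3$. For now, let $p$ be the value whose existence that lemma guarantees.

**Reduction Construction.** For $0\le i<K$, *channel* $i$ consists of the columns $[i(w+2),\,i(w+2)+w]$ and represents cell $i$. For $1\le j\le M$, *slab* $j$ consists of the rows $[(j-1)T,\,jT]$ and represents instruction $j$. Each slab is divided into rectangular *rooms*.

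- If the instruction merges two cells, their channels and the column between them form one room. The nodes of this room above its bottom row use the order of the merge as their activation function.
- If the instruction erases or writes a cell, the channel of that cell has no room in this slab.
- Every other channel is a room by itself.

The network contains all lattice nodes and edges inside rooms, with probability $p$ on each edge. It also contains all channel nodes in the rows $jT$. By parity, the columns between channels have no nodes in these rows. All remaining edges, described next, have probability 1.

If instruction $j$ writes into cell $i$, add a node called a *hub*. Join it to every node of channel $i$ in row $jT$ by a private directed path with $jT$ edges. A hub that writes $0$ or $1$ is a seed of that cascade and ranks $\star$ last. A hub that writes an input is a seed of cascade $0$ and ranks $\star$ first. Thus a seed set $S$ determines the inputs: an input equals $\star$ exactly when its hub is in $S$.

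For each channel, add a *collector* with an edge from every node of that channel in row $MT$. Let $n_0$ be the number of nodes so far. Give each collector edges to $n_0$ new *leaves*. All orders not yet specified are arbitrary.

The network is acyclic. It is also planar: draw each hub and its paths inside the empty rectangle of its instruction, and draw the collectors and leaves above the last row. Its size is $n=(K+1)n_0\le K^{b}$ for an absolute constant $b$.

**Analysis.** Regard the realization as the restriction of percolation on the whole lattice. Call it *good* if, for every channel $i$ and slab $j$:

- channel $i$ contains a live path $P_{i,j}$ from row $(j-1)T$ to row $(j+1)T$;
- the part of slab $j$ in the columns $[i(w+2),\,i(w+2)+3w]$ is crossed from left to right and from right to left.

By Lemma 3, a realization fails to be good with probability at most $3KM/J\le1/K$. Rooms have width at most $2w+2\le3w$. So in a good realization, every room is crossed in both horizontal directions.

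**Claim 1.** *In a good realization, let $P$ and $Q$ be live bottom-to-top paths of one room. Then the room contains a live path from the start of $P$ to the end of $Q$.*

*Proof.* The horizontal distance between two lattice paths is even and changes by at most 2 per row. Hence two paths that exchange their order share a node. If $P$ and $Q$ share a node, switch from one to the other there. Otherwise, suppose that $P$ lies to the left of $Q$. A left-to-right crossing meets $P$, and afterwards meets $Q$. Follow $P$, then the crossing, then $Q$. The other case uses a right-to-left crossing. ∎

**Claim 2.** *Suppose that the realization is good and all seeds of $c_{new}$ are hubs. Then every collector adopts the final symbol of the program.*

*Proof.* Every path from a hub to a lattice node in row $t$ has length $t$. So that node is activated at time $t$ or never. We prove the following statements by induction on $j$.

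1. Every active node of channel $i$ in row $jT$ carries the content of cell $i$ after instruction $j$. In particular, there is no such node if the cell is blank.
2. If the cell is not blank, the node of $P_{i,j}$ in row $jT$ is active.

Both statements hold for $j=0$, when all cells are blank. They are immediate for a cell that is erased or written, and for a room whose cells are blank.

Consider any other room of slab $j$. Let $\sigma$ be the highest content of its cells before the instruction, and let cell $i$ hold it. By statement 1, every cascade in the room is the content of one of these cells. So a node above the bottom row adopts $\sigma$ whenever $\sigma$ reaches it. Let $P$ be the part of $P_{i,j-1}$ in slab $j$. By induction, its first node is $\sigma$-active. Claim 1 now shows that the end of every live bottom-to-top path of the room is $\sigma$-active.

Every active node in the top row is such an end, which proves statement 1. The node of $P_{i',j}$ in the top row is also such an end for each channel $i'$ of the room, which proves statement 2. The case $j=M$ gives the claim. ∎

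Call a seed set *accepting* if the program ends with $\star$ on the inputs that it determines. An accepting set reveals a satisfying assignment of $\varphi$.

Suppose that $\varphi$ is satisfiable. Seed the hub of $y_0$ and the hubs of the true variables, and place any remaining seeds on leaves. Leaves affect no other node, so Claim 2 gives
$$\mathrm{OPT}\ge(1-1/K)Kn_0=(K-1)n_0.\tag{1}$$

Now let $S$ be any $k$-set that is not accepting. We first show that a node $x$ other than a hub has live paths to at most $n_0$ leaves in expectation.

- This is clear if $x$ is a leaf or a collector.
- A lattice node in the last slab can reach only one collector, because the last instruction is idle.
- An earlier lattice node needs a live lattice path with $T$ edges to reach any collector. It therefore reaches at most $Kn_0\theta_p(T)\le n_0$ leaves in expectation.
- An interior node of a hub path reaches the same leaves as the end of that path.

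If no non-hub node of $S$ has a live path to a given leaf, that leaf has the same state as it has under the hubs of $S$ alone. By Claim 2, it is then not $c_{new}$-active in a good realization. We count the non-leaves, the realizations that are not good, and the non-hub seeds, and obtain
$$f(S)\le n_0+\frac1K\,Kn_0+kn_0\le\sqrt K\,n_0.\tag{2}$$

Set $\beta=1/(3b)$, so that $n^\beta\le K^{1/3}$. For satisfiable $\varphi$ and large $K$, inequality (1) shows that an $n^\beta$-approximation achieves $\mathbb E f(S)\ge2\sqrt K\,n_0$. By (2), a deterministic algorithm returns an accepting set. A randomized algorithm does so with probability at least $\sqrt K\,n_0/n\ge1/(K+1)$, which repetition amplifies.

Finally, we do not need to know $p$. Build the network for each of the $\nu$ candidate values, run the algorithm on each, and test whether some output gives a satisfying assignment. Wrong values of $p$ cannot cause a false positive. This places 3-SAT in P or in RP, respectively. ∎

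### D. Proof of Lemma 5

Fix an $(X,q)$-light family. For each of its forks, $L_R$ is nonempty and connected, and it is adjacent to both nodes of the pair.

**Part (a).** Root a tree decomposition of width at most $t$. For each node of $X$, mark one bag containing it, and close the marked bags under lowest common ancestors. At most $2|X|$ bags are marked. Their union $Y$ has at most $2(t+1)|X|$ nodes. So at most $2(t+1)q|X|$ forks have $L_R\cap Y\ne\emptyset$.

For a marked bag $B$, let $B^+$ be the union of $B$ and its nearest marked proper ancestor, if there is one. Consider a fork with $L_R\cap Y=\emptyset$. The bags that meet $L_R$ lie in one component of the unmarked part of the tree. By the closure property, this component has at most one marked neighbor above it and at most one below it. Each node of the pair occurs both in this component and in a marked bag, and hence in one of these neighbors. So the pair lies in some $B^+$.

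Let $H$ be the graph on $X$ in which every set $B^+\cap X$ is a clique. These sets, arranged on the tree of marked bags, form a tree decomposition of $H$ of width at most $2t+1$. Thus $H$ has at most $(2t+1)|X|$ edges, each used by at most $q$ forks. The total is at most $(4t+3)q|X|$.

**Part (b).** Consider a fork with sample $R=(\omega,v)$ and pair $\{s,s'\}$. Fix shortest live paths from $s$ and $s'$ to $v$, and let $x$ and $x'$ be their second nodes. Let $I\subseteq L_R$ consist of all their nodes except $s$ and $s'$.

Suppose that $I$ meets the corresponding set $I'$ of a fork with sample $R'=(\omega',v')$. We claim that $x$ or $x'$ belongs to $L_{R'}$.

If $\delta_R=1$, then $I=\{x\}$ and the claim is clear. Suppose instead that all $p_e=1$, so that $\omega'=\omega$. Take $y\in I\cap I'$. Say that $y$ lies on the path from $s$ in the first fork, and on the path from $s''$ in the second. Since $s''\in X$, we have $s''\notin L_R$. Therefore
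$$d_\omega(s'',y)+d_\omega(y,v)\ge\delta_R=d_\omega(s,y)+d_\omega(y,v).$$
It follows that
$$d_\omega(x,v')\le d_\omega(s,y)-1+d_\omega(y,v')\le d_\omega(s'',y)-1+d_\omega(y,v')=\delta_{R'}-1,$$
which proves the claim.

Thus $I$ meets the sets of at most $2q$ forks, and at most $q$ forks use the pair $\{s,s'\}$. Both counts include the fork itself. A greedy selection keeps at least a $1/(3q)$ fraction of the forks, with disjoint sets $I$ and distinct pairs. Each selected $I$ avoids $X$ and contains the interior of a path joining its pair. These paths form a subdivision of a simple graph on $X$, so there are at most $d|X|$ of them. ∎

### E. Proof of Lemma 6

Let $q=\lfloor\underline W(Z)/k\rfloor$. Greedy marginal gains do not increase, so
$$\text{every node lies in at most } q \text{ of the sets } L_R \text{ that miss } Z.\tag{3}$$
Discard the samples whose set $L_R$ meets $Z\cup S$. There are at most $\underline W(Z)+2kq\le3\underline W(Z)$ of them. If $q=0$, every remaining sample has $L_R=\emptyset$ and $|U_R|=1$, so the family of singletons suffices.

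Suppose that $q\ge1$. Process the remaining samples in any order. Assign each sample $R$ to a pair in $S\cap U_R$ that has so far received fewer than $q$ samples, if there is such a pair. By (3), the resulting forks are $(S,q)$-light. Hence at most $\rho q|S|\le2\rho\,\underline W(Z)$ samples are assigned. Together with the discarded samples, this gives at most $\Delta$ exceptions.

Let $D$ be the graph on $S$ whose edges are the pairs that received $q$ samples. For every sample that is not an exception, $S\cap U_R$ is a clique of $D$, possibly empty.

For $X\subseteq S$, the forks assigned to edges of $D[X]$ are $(X,q)$-light. So $D[X]$ has at most $\rho|X|$ edges, and $D$ is $2\rho$-degenerate. It therefore has at most $2^{2\rho}|S|$ nonempty cliques, each with at most $2\rho+1$ nodes. ∎

### F. Proof of Lemma 7

The running time is clear, and Step 1 is exact. Let $O$ be a $k$-set that maximizes $W$.

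Suppose that Step 2 applies. By (3), at most $\underline W(Z)+nq\le3W(Z)$ samples have $L_R\ne\emptyset$. Every other sample has $|U_R|=1$, so the contribution of those samples is additive, and $A$ maximizes it. Thus $W(O)\le3W(Z)+W(A)$.

Suppose that Step 3 applies. By Lemmas 1 and 6, a family of at most $2^{r-1}k$ sets of size at most $r$ covers at least $W(O)-\Delta$ samples. We have $\lfloor k/r\rfloor\ge k/(2r)$, and greedy maximum coverage attains at least half of the optimum [17]. The chosen sets therefore cover at least $(W(O)-\Delta)/(r2^{r+1})$ samples.

Apply Lemma 6 to $B$. All but $\Delta$ of these samples have $|B\cap U_R|\le r$. Fix such a sample $R$ and a chosen set $P\subseteq B$ that covers it. Reveal, one node at a time, which nodes of $B\cap U_R$ belong to $A$. Each outcome agrees with membership in $P$ with conditional probability at least $(k-r)/(2k)\ge1/4$. So $A\cap U_R=P\cap U_R$ with probability at least $4^{-r}$, and in that case $g(A,R)=1$ by Lemma 1. Hence
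$$\mathbb E W(A)\ge4^{-r}\left(\frac{W(O)-\Delta}{r2^{r+1}}-\Delta\right).$$
Since $\Delta\le(r+2)W(Z)$, we obtain $W(O)\le2^{O(r)}\max\{W(Z),\mathbb E W(A)\}$. ∎

### G. Proof of Theorem 2

A graph with no subdivision of $K_h$ has $O(h^2)$ edges per vertex [18]. So Lemma 5 provides $\rho=O(t)$ in part (a), and $\rho=O(h^2)$ in parts (b) and (c). Let $C=2^{O(\rho)}$, with $C\ge2$, be the ratio in Lemma 7.

Let $O$ be an optimal seed set, and assume that $\mathrm{OPT}>0$. The states at time 0 are deterministic, so some node of $O$ always adopts $c_{new}$. In particular, $\mathrm{OPT}\ge1$.

For a random sample $R$, define
$$\underline f(S)=n\Pr[S\cap L_R\ne\emptyset],\qquad f_1(S)=n\Pr[g(S,R)=1\text{ and }\delta_R\le1].$$
Both are at most $f(S)$. Let $\eta=1/(8C)$, and let $\Psi$ consist of $\lceil2n^3/\eta^2\rceil$ independent samples. By Hoeffding's inequality, with probability at least $1-6\cdot2^ne^{-4n}\ge1/2$, the empirical versions of $f$, $\underline f$ and $f_1$ have error at most $\eta$ on all sets. Fix a $\Psi$ with this property, which costs a factor of 2 in the final expectation.

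**Parts (a) and (b).** By Lemmas 5 and 7, the output of Algorithm 1 has expected influence at least
$$(\mathrm{OPT}-\eta)/C-\eta\ge\mathrm{OPT}/(2C).$$

**Part (c).** Let $\mu\ge1$ be the expected number of nodes that are $c_{new}$-active by time 1 under $O$. Let $\lambda=\max\{1,\max_u\underline f(\{u\})\}$. We first prove that
$$\mathrm{OPT}\le\mu\lambda.\tag{4}$$

Let $\mathcal E_u$ be the event that $u$ becomes $c_{new}$-active at time 1. Let $N_u$ be the number of nodes $v$ with $d_\omega(u,v)<d_\omega(\tau,v)$, so that $\mathbb E N_u=\underline f(\{u\})$. If $v$ adopts $c_{new}$ after time 0, tracing the cascade backwards gives a node $u$ such that $\mathcal E_u$ holds and $N_u$ counts $v$.

The event $\mathcal E_u$ depends only on the edges entering $u$. The variable $N_u$ does not depend on these edges. Indeed, a shortest path from $u$ uses none of them, and a path from $\tau$ to $v$ that uses one is longer than $d_\omega(u,v)$. Therefore $\mathbb E[\mathbf 1_{\mathcal E_u}N_u]\le\lambda\Pr[\mathcal E_u]$. Summing over $u$ and adding the nodes won at time 0 proves (4).

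Next, suppose that $v$ is $c_{new}$-active by time 1 in the sample $R=(\omega,v)$. Then either $\delta_R\le1$ or $O$ meets $L_R$. Hence $\mu\le f_1(O)+\underline f(O)$.

Let $S_1$ be the output of Algorithm 1 on the samples with $\delta_R\le1$. These samples are $\rho$-sparse by Lemma 5(b). Let $S_2$ be the greedy set for $\underline W$ on all of $\Psi$. Then
$$\mathbb E f(S_1)\ge f_1(O)/C-2\eta,\qquad f(S_2)\ge\max\{\underline f(O)/2,\ \max_u\underline f(\{u\})\}-2\eta.$$
Since $\mu\ge1$ and $4\eta=1/(2C)$, these bounds and (4) give
$$\mathbb E f(S_1)+f(S_2)\ge\frac{\max\{\mu,\lambda\}}{2C}\ge\frac{\sqrt{\mathrm{OPT}}}{2C}\ge\frac{\mathrm{OPT}}{2C\sqrt n}.$$
Return $S_1$ or $S_2$, each with probability $1/2$. ∎
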